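# Minimax spot volatility estimation on arbitrary grids with noise and jumps

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how accurately spot variance can be estimated from an arbitrary deterministic grid of observation times, when prices carry microstructure noise and have jumps of possibly infinite variation. For Itô semimartingales with bounded characteristics and conditionally independent increments, observed in Gaussian noise with known variances, the minimax risk is given by one explicit functional of the grid. The constants depend neither on the grid nor on the noise levels. With leverage and state-dependent jumps, the same functional gives the risk up to a logarithmic factor. At a fixed noise level, the latter result extends to i.i.d. noise of unknown law with four moments. The estimators use bounds on the jump activity and on the regularity of volatility, and on some grids this is unavoidable. As an application, we find the best rate, uniformly in time, over all grids of size $n$ at a fixed noise level. For volatility of Brownian regularity and jump activity $r>3/2$, it is $n^{-(2-r)/(10-4r)}$. It is attained by sampling in bursts, and equidistant sampling is worse by a power of $n$.

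**Keywords** Spot volatility · Irregular sampling · Microstructure noise · Infinite variation jumps · Minimax risk

**Mathematics Subject Classification** 62C20 · 62M09 · 91G70

**JEL Classification** C13 · C14 · C58

## 1 Introduction

Transaction prices are irregularly spaced, contaminated by microstructure noise and subject to jumps. Mancini, Mattiussi and Renò [18] study these features for spot volatility estimators built from delta sequences. They allow irregular times and Poisson jumps when there is no noise, and noise when the times are equidistant and there are no jumps. They leave open the joint effect of noise and jumps, and the search for an efficient estimator in a given framework. We address both questions at the level of rates, comparing all estimators and imposing no regularity on the observation times.

Much is known on equidistant grids. For continuous prices with noise, lower bounds are due to Gloter and Jacod [7], Munk and Schmidt-Hieber [19] and Reiß [21]; see also Hoffmann et al. [8]. Without noise, Jacod and Reiß [10] show that jumps of activity $r>1$ force an error of order $(n\log n)^{-(2-r)/2}$, which is attained for Lévy processes. Y. Liu [16] proves that the logarithmic gain is lost when jumps can react to the price. Estimators allowing both noise and jumps are studied by Bull [3], Figueroa-López and Wu [6], Jacod and Todorov [13], and Q. Liu and Z. Liu [15]. Faster rates are possible for stable-like jumps (Jacod and Todorov [12], Boniece et al. [2]). Irregular times are usually handled under asymptotic regularity conditions, as in Mykland and Zhang [20] and Bibinger et al. [1]. The grid then enters the asymptotic variance and leaves the rate unchanged.

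On a general grid the three features interact, and the grid determines the rate itself. Let $G$ be the inverse covariance matrix of the noisy returns of a standard Brownian motion, and let $\Delta_i$ be the durations. We call $R_i=1/G_{ii}$ the *resolution* of the $i$th sampling interval. Small jumps in that interval can imitate a change in variance of order roughly $R_i^{1-r/2}$, so the information in poorly resolved intervals has to be discounted. We prove that the correct discount is

$$N(u,h)=\sum_{i,j}G_{ij}^2\Delta_i\Delta_j\,e^{-u^2(R_i+R_j)},$$

where the sum runs over the intervals within distance $h$ of the time of interest. For conditionally independent increments, known Gaussian noise and a variance process with modulus of continuity $\omega$, the minimax risk has the exact order

$$\inf_{u,h}\ \max\big\{u^{r-2},\ \omega(h),\ (1+N(u,h))^{-1/2}\big\}.$$

This statement is nonasymptotic. It covers gaps, clusters, fractal grids and arbitrary patterns of noise variances.

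Several ingredients are borrowed. Hiding variance in a signed Lévy measure is the idea of [10]. Moment matching and Hermite expansions are standard in lower bounds; see Lepski et al. [14] and Cai and Low [4]. Our estimators combine pre-averaging (Jacod et al. [9]), empirical characteristic functions [10, 12], thresholding (Mancini [17]) and Le Cam's discretized one-step correction. Three further steps make arbitrary grids tractable: a total variation bound that needs no independence between returns, a decomposition of any grid into blocks of nearly constant resolution, and a block statistic whose bias stays proportional to its signal, however weak that signal is.

Section 2 states the main theorem and computes the rate on several grids. Section 3 allows leverage and state-dependent jumps, at the cost of at most a logarithmic factor, and relaxes the assumptions on the noise. Section 4 finds the best observation times. Section 5 concludes. The proofs are in Appendix A.

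## 2 Spot volatility estimation on an arbitrary grid

Fix $A\ge3$, $r\in[1,2)$ and a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. The choice $\omega\equiv0$ is allowed.

**Assumption 2.1** On a filtered probability space, the logarithmic price is

$$X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+J_t,\qquad 0\le t\le1,\tag{2.1}$$

where $X_0$ is unrestricted, $W$ is a Brownian motion, and $J$ is a purely discontinuous martingale with jump compensator $F_s(dx)\,ds$. The processes $b$ and $c=\sigma^2$ are progressively measurable, and for all $s,t$,

$$|b_s|\le A,\quad c_s\le A,\quad \int(|x|^r\vee x^2)F_s(dx)\le A,\quad \mathrm E|c_s-c_t|^2\le\omega(|s-t|)^2 .$$

Let $\mathcal S$ be the class of all such models. Let $\mathcal S_0$ be the subclass in which $(b,c,F)$ is $\mathcal F_0$-measurable, so that $X$ has conditionally independent increments. This subclass contains stochastic volatility models without leverage. A variance process driven by Brownian motions and square integrable jumps, with bounded coefficients, has $\omega(h)=K\sqrt h$.

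**Assumption 2.2** We observe $Y_i=X_{t_i}+\eta_i\zeta_i$ at deterministic times $0\le t_0<\dots<t_n\le1$. The numbers $\eta_i\ge0$ are known. The $\zeta_i$ are i.i.d. standard normal and independent of $\mathcal F_1$.

For a fixed $\bar t\in[0,1]$, the minimax risk over a class $\mathcal C$ is

$$\mathcal R(\mathcal C)=\inf_{\hat c}\ \sup_{\mathcal C}\ \mathrm E|\hat c-c_{\bar t}|,$$

where $\hat c$ ranges over all measurable functions of the observations. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$, and those denoted by $C$, depend only on $A$ and $r$.

We call $(t_{i-1},t_i]$ the $i$th *cell* and write $\Delta_i$ for its length. A vector $g\in\mathbb R^n$ is identified with the step function equal to $g_i$ on cell $i$. With $g_0=g_{n+1}=0$, set

$$Z(g)=\sum_{i=1}^ng_i(Y_i-Y_{i-1}),\qquad q(g)=\sum_{i=1}^n\Delta_ig_i^2,\qquad V(g)=\sum_{i=0}^n\eta_i^2(g_{i+1}-g_i)^2 .$$

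Thus $Z(g)$ is $\int g\,dX$ plus noise of variance $V(g)$. Let $\Sigma$ be the symmetric tridiagonal matrix with $g^\top\Sigma g=q(g)+V(g)$, and let $G=\Sigma^{-1}$.

**Definition 2.3** The resolution of cell $i$ is

$$R_i=1/G_{ii}=\min\{q(g)+V(g):g_i=1\}.\tag{2.2}$$

For $a\in\mathbb R^n$, put $\|a\|^2=\sum_{i,j}G_{ij}^2\Delta_i\Delta_ja_ia_j$. Let $I(h)$ be the set of cells contained in $[\bar t-h,\bar t+h]$, and set

$$N(u,h)=\big\|e^{-u^2R}\,1_{I(h)}\big\|^2,\qquad N^\sharp(u,h)=\big\|1_{\{u^2R\le1\}}1_{I(h)}\big\|^2,$$

with operations on vectors taken coordinatewise. The *rate of the grid* is

$$\rho=\inf_{u\ge1,\ 0<h\le1}\max\big\{u^{r-2},\ \omega(h),\ (1+N(u,h))^{-1/2}\big\}.\tag{2.3}$$

We define $\rho^\sharp$ in the same way from $N^\sharp$.

Both rates lie in $(0,1]$. By the Schur product theorem $\|\cdot\|$ is a norm, and it is monotone on nonnegative vectors. In the Brownian model with $c=1$, $R_i$ is the variance of the best linear unbiased estimator of a jump in cell $i$. In the same model, $N(0,h)/2$ is the Fisher information for a shift of the variance on $I(h)$.

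The next proposition makes the rates easy to compute.

**Proposition 2.4** (i) *We have $\Delta_i\le R_i$ and $\|a\|^2\le\sum_ia_i^2\Delta_i/R_i$.*

(ii) *If nonzero vectors $g^k$ have disjoint supports contained in $S$, then*

$$\|1_S\|^2\ge\sum_k\Big(\frac{q(g^k)}{q(g^k)+V(g^k)}\Big)^2 .$$

(iii) *If all $\eta_i$ equal $\eta$, then*

$$R_i\asymp\min_{0\le j<i\le k\le n}\Big\{t_k-t_j+\frac{\eta^2}{i-j}+\frac{\eta^2}{k-i+1}\Big\}.$$

(iv) *For every admissible $(u,h)$, $\rho$ lies between the smallest and the largest of the three terms in* (2.3). *The same holds for $\rho^\sharp$.*

In the examples, $\omega(h)=h^{\Gamma/2}$ with $0<\Gamma\le2$, $n$ is large, and constants may also depend on $\Gamma$ and $\alpha$. A *tent* is a vector that rises linearly in the index from 0 to 1 and returns symmetrically to 0.

**Example 1** (Equidistant times) Let $t_i=i/n$, $\eta_i=\eta\le1$ and $\delta=1/n+\eta/\sqrt n$. By (iii), $R_i\gtrsim\delta$, with the reverse inequality at distance at least $\delta$ from the endpoints. Apply (i), and (ii) with tents of half-width $\lceil n\delta\rceil$. With $\alpha=1$, this gives

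$$(h/\delta)^\alpha e^{-Cu^2\delta}\lesssim N(u,h)\lesssim(h/\delta)^\alpha e^{-u^2\delta/C},\qquad h\ge C\delta.\tag{2.4}$$

Optimizing over $u$ and $h$ yields

$$\rho\asymp\delta^{\alpha\Gamma/(2\alpha+2\Gamma)}\vee\big(\delta/\log(1/\delta)\big)^{1-r/2}.\tag{2.5}$$

For $\Gamma=1$, the first term is the familiar $n^{-1/4}$ without noise and $n^{-1/8}$ with noise. For $\eta=0$, the second is the rate of [10].

**Example 2** (Clusters at all scales) Take the Cantor set with two pieces of ratio $2^{-1/\alpha}$, where $0<\alpha<1$, and let $\bar t$ belong to it. Observe at the $n+1=2^M$ left endpoints of the intervals of generation $M$, with $\eta_i=1$. Put $\delta=n^{-1/(1+\alpha)}$.

An interval of length $\delta$ contains $O(1/\delta)$ observations, so $R_i\gtrsim\delta$. The window contains $\asymp(h/\delta)^\alpha$ intervals of the generation with length $\asymp\delta$. Each of these, and each cell between two of them, contributes $O(1)$ to $\sum\Delta_i/R_i$. In each such interval, the middle half of the cells have $R_i\lesssim\delta$ and support a tent with $q\asymp V\asymp\delta$. Hence (2.4) and (2.5) hold with these values of $\alpha$ and $\delta$. Clustering worsens the first term of (2.5) and improves the second.

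**Example 3** (Exponential durations) Without noise,

$$N(u,h)=\sum_{i\in I(h)}e^{-2u^2\Delta_i},\qquad N^\sharp(u,h)=\#\{i\in I(h):u^2\Delta_i\le1\}.$$

Draw the grid from a Poisson process of intensity $n$. By Chebyshev's inequality, both quantities have the order $nh\,(1\wedge nu^{-2})$ with probability tending to one, along any deterministic $(u,h)$ for which this expression diverges. By (iv), with probability tending to one the realized grid has

$$\rho\asymp\rho^\sharp\asymp n^{-\Gamma/(2\Gamma+2)}\vee n^{-1/(1+1/\Gamma+1/(2-r))}.$$

The following is the main result.

**Theorem 2.5** *Let Assumptions 2.1 and 2.2 hold. There is a constant $C=C(A,r)$ such that, for every $n$, every grid, all noise levels, every $\bar t$ and every modulus $\omega$,*

$$C^{-1}\rho\le\mathcal R(\mathcal S_0)\le C\rho .$$

**Remark 2.6** (Quadratic variation of time) The function $H(t)=\lim n\sum_{t_i\le t}\Delta_i^2$ used in [18, 20] does not determine the rate. Take an equidistant grid without noise, and add a second observation $e^{-n}$ after each of $\lfloor n/\log n\rfloor$ evenly spread points. We still have $H(t)=t$. The added cells alone give $\rho\lesssim(\log n/n)^{\Gamma/(2\Gamma+2)}$ for every $r<2$, which beats (2.5) by a power of $n$ when $r$ is close to 2.

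**Remark 2.7** (Random times) If the grid is random and independent of the price model and the noise, our upper bounds hold conditionally on it. The lower bounds use models chosen after the grid is fixed. They need not be sharp when the model has to be chosen first.

## 3 Estimation in the presence of leverage or more general noise

### 3.1 Robustness to leverage and state-dependent jumps

The estimator is built on blocks adapted to the grid.

**Lemma 3.1** *For every $a\in[0,\infty)^n$ there are cells $j_k$ with $a_{j_k}>0$ and vectors $g^k,\tilde g^k\in[0,1]^n$ with the following properties, where $\bar R_k=R_{j_k}$ and $C$ is universal.*

(i) *$g^k_{j_k}=1$, and $\tilde g^k=1$ wherever $g^k\ne0$.*

(ii) *The closed supports in time of the $\tilde g^k$ are disjoint intervals, of length at most $C\bar R_k$.*

(iii) *$V(g^k)+V(\tilde g^k)\le C\bar R_k$.*

(iv) *$\|a\|^2\le C\sum_ka_{j_k}^2\,\big(q(g^k)/\bar R_k\big)^2$.*

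Choose $(u,h)$ attaining the infimum that defines $\rho^\sharp$ within a factor 2. Apply the lemma to the indicator of the cells $i\in I(h)$ with $R_i\le u^{-2}\wedge h$. For a small constant $\lambda=\lambda(A)$, put $\lambda_k=\lambda\bar R_k^{-1/2}$ and $q_k=\lambda_k^2q(g^k)$. The statistic $\mathcal E(g)=e^{V(g)/2}\cos Z(g)$ has mean $\cos\int g\,dX$ given $\mathcal F_1$. Define

$$T_k=\int_{-1}^1(1-|v|)\big[\mathcal E(\lambda_kv\tilde g^k)-\mathcal E(\lambda_kv\tilde g^k+\lambda_kg^k)\big]\,dv.\tag{3.1}$$

Then

$$\mathrm E[T_k\mid\mathcal F_1]=\mathcal H\Big(\lambda_k\!\int g^kdX,\ \lambda_k\!\int\tilde g^kdX\Big),\qquad \mathcal H(x,y)=(1-\cos x)\Big(\frac{\sin(y/2)}{y/2}\Big)^2.\tag{3.2}$$

The first factor of $\mathcal H$ acts as a squared pre-averaged return. The second, a Fejér kernel, is a smooth threshold. It is computed from the wider window $\tilde g^k$, so it sees a jump at full size even where $g^k$ is small.

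Let $m_k(\theta)$ be the mean of $T_k$ when $X=\sqrt\theta\,W$. It is obtained from (3.1) on replacing $\mathcal E(g)$ by $e^{-\theta q(g)/2}$. The estimator is

$$\hat c^{\,\sharp}=\arg\min_{\theta\in[0,A]}\Big|\sum_kq_k\big(T_k-m_k(\theta)\big)\Big|.\tag{3.3}$$

If $\rho^\sharp$ exceeds a small constant depending on $(A,r)$, we set $\hat c^{\,\sharp}=0$ instead. The block weights $q_k^2/\sum_lq_l^2$ play the role of a delta sequence whose shape is dictated by the grid.

**Theorem 3.2** *Under Assumptions 2.1 and 2.2,*

$$\rho\ \lesssim\ \mathcal R(\mathcal S)\ \le\ \sup_{\mathcal S}\big(\mathrm E|\hat c^{\,\sharp}-c_{\bar t}|^2\big)^{1/2}\ \lesssim\ \rho^\sharp\ \lesssim\ \rho\,\big(\log(e/\rho)\big)^{1-r/2}.$$

*Moreover, $\mathcal R(\mathcal S)\asymp\rho^\sharp$ if $r=1$, and also if all $\eta_i$ vanish.*

Without noise, the risks over both classes are therefore known up to constants on every grid. The lower bound in that case adapts the price-reactive jumps that Y. Liu [16] uses on equidistant grids.

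**Remark 3.3** (Adaptation can be impossible) The estimators depend on $(\omega,r)$, and in general they must. Let $n$ be even, $\bar t=0$, $\eta_i=0$ and $r>3/2$. Take $n/2$ equal cells on $[0,1/2]$, followed by $n/2$ cells of length $e^{-n}$. The risk $\mathcal R(\mathcal S)$ is $O(n^{-1/2})$ for $\omega\equiv0$ and activity $r$. It is $O(n^{-1/4})$ for $\omega(h)=\sqrt h$ and activity 1. Yet every estimator has risk $\gtrsim n^{r/2-1}$ on one of these two classes, which is worse than both rates by a power of $n$.

### 3.2 Robustness to the distribution of the noise

Serial dependence of short range does not change the rates.

**Proposition 3.4** *Theorems 2.5 and 3.2 remain true, with the same $\rho$ and $\rho^\sharp$, if $(\zeta_i)$ is a centered Gaussian vector, independent of $\mathcal F_1$, whose covariance matrix is known and has eigenvalues in $[1/A,A]$. In the correction factors $e^{V(g)/2}$, one uses the actual noise variance of $Z(g)$.*

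At a fixed noise level, the law of the noise need be neither Gaussian nor known.

**Theorem 3.5** *Suppose that $Y_i=X_{t_i}+\zeta_i$, where the $\zeta_i$ are i.i.d. and independent of $\mathcal F_1$, with $\mathrm E\zeta_i=0$ and $\mathrm E\zeta_i^4\le A$. Compute $\rho^\sharp$ with $\eta_i=1$. On every grid there is an estimator, not depending on the law of the noise, such that $\sup_{\mathcal S}\mathrm E|\hat c-c_{\bar t}|\lesssim\rho^\sharp$.*

The standard normal law is included here, so the lower bound $\rho$ also applies to the worst case over these noise laws.

## 4 Application to the choice of observation times

Suppose that $n+1$ noisy prices may be recorded and that spot variance is wanted at every time. Since Theorem 2.5 is uniform over grids, we can optimize over them.

**Theorem 4.1** *Let Assumptions 2.1 and 2.2 hold with $\eta_i=1$ and $\omega(h)=h^{\Gamma/2}$, $0<\Gamma\le2$. For both $\mathcal C=\mathcal S_0$ and $\mathcal C=\mathcal S$,*

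$$\inf_{t_0<\dots<t_n}\ \sup_{\bar t\in[0,1]}\mathcal R(\mathcal C)\ \asymp\ \varepsilon_n:=n^{-\Gamma/(4\Gamma+4)}\vee n^{-1/(2+2/\Gamma+2/(2-r))},$$

*with constants depending on $(A,r,\Gamma)$. The rate is attained by $\lceil\varepsilon_n^{-2/\Gamma}\rceil$ evenly spread bursts of equal size, with spacing $n^{-1}\wedge\varepsilon_n^{4/(2-r)}$ inside each burst. The same grid attains it under the noise assumption of Theorem 3.5.*

There is no logarithmic gap in this result. By Example 1, equidistant sampling is rate-optimal exactly when $r\le(\Gamma+2)/(\Gamma+1)$. For $\Gamma=1$ and $r>3/2$, the best rate is $n^{-(2-r)/(10-4r)}$, while equidistant sampling gives $n^{-(2-r)/4}$ up to a logarithm. At $r=9/5$, the exponent improves from $1/20$ to $1/14$. Bursts give up part of the Fisher information in exchange for finer resolution.

## 5 Conclusions

For conditionally independent increments and known Gaussian noise, the difficulty of estimating spot variance on any deterministic grid is measured by Fisher information discounted according to local resolution. The same quantity governs general Itô semimartingales up to a logarithm. It also determines the best observation times, which are far from equidistant when jumps are very active.

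We have not determined the exact logarithmic factor over $\mathcal S$ on every grid when noise and infinite variation jumps are both present. Sharp constants, limit distributions and endogenous observation times also lie outside our results.

## Appendix A: Proofs

We write $\|\cdot\|_{L^2}$ for the norm of a random variable. The estimator 0 has error at most $A$, so in the upper bounds we may assume that the rate is smaller than any given constant depending on $(A,r)$.

Put $\gamma_{ij}=G_{ij}\sqrt{R_iR_j}$ and $d_{ij}=-\log\gamma_{ij}^2\in[0,\infty]$.

**Lemma A.1** (i) *$d_{ik}=d_{ij}+d_{jk}$ for $i\le j\le k$, and $R_j\le e^{d_{ij}}R_i$ for all $i,j$.*

(ii) *$\eta_i^2(1-e^{-d_{i,i+1}})\le R_i\wedge R_{i+1}$ for $1\le i<n$. Also $\eta_0^2\le R_1$ and $\eta_n^2\le R_n$.*

(iii) *$\sum_jG_{ij}^2\Delta_j\le G_{ii}$, that is, $\sum_je^{-d_{ij}}\Delta_j/R_j\le1$.*

(iv) *The cells $j$ with $d_{ij}<3$ have total length at most $e^6R_i$. For $l\in\{2,3\}$, the vector $g_j=1\wedge(l-d_{ij})_+$ satisfies $V(g)\le4e^3R_i$.*

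*Proof* A centered Gaussian vector with the tridiagonal precision matrix $\Sigma$ is a Markov chain. Its correlations $\gamma_{ij}$ are therefore multiplicative, and $d$ is additive.

The precision matrix of its coordinates $i,i+1$ is found by minimizing $g^\top\Sigma g$ over the other coordinates. The minimum has the form $ag_i^2+a'g_{i+1}^2+\eta_i^2(g_{i+1}-g_i)^2$ with $a,a'>0$. With $p=a+\eta_i^2$ and $p'=a'+\eta_i^2$, inversion gives

$$\gamma_{i,i+1}^2=\frac{\eta_i^4}{pp'},\qquad R_i=p\,(1-\gamma_{i,i+1}^2),\qquad R_{i+1}=p'(1-\gamma_{i,i+1}^2).$$

Since $p,p'\ge\eta_i^2$, both $p/p'$ and $p'/p$ are at most $\gamma_{i,i+1}^{-2}$. This proves (i) and the first part of (ii). The second part follows from (2.2).

For (iii), $\operatorname{diag}(\Delta)\le\Sigma$ implies $G\operatorname{diag}(\Delta)G\le G$. The bound on the length in (iv) follows from (i) and (iii).

Finally, $|g_{j+1}-g_j|\le1\wedge d_{j,j+1}\le2(1-e^{-d_{j,j+1}})$ for $1\le j<n$. If this step is nonzero, then $R_j\wedge R_{j+1}\le e^3R_i$. By (ii),

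$$\eta_j^2(g_{j+1}-g_j)^2\le2e^3R_i\,|g_{j+1}-g_j|,$$

and the same holds for $j=0$ and $j=n$. The total variation of $g$ is 2. □

*Proof of Proposition 2.4* Part (i) follows from (2.2), Lemma A.1(iii) and $2a_ia_j\le a_i^2+a_j^2$.

For (ii), $\|1_S\|$ is the Hilbert–Schmidt norm of $\Sigma^{-1/2}\operatorname{diag}(\Delta1_S)\Sigma^{-1/2}$. It dominates the operator norm, and hence $q(g)/g^\top\Sigma g$ for every $g$ supported in $S$. Moreover, $\|1_S\|^2$ is superadditive over disjoint sets.

For the upper bound in (iii), let $g$ be linear between $g_j=0$, $g_i=1$ and $g_{k+1}=0$. For the lower bound, take any $g$ with $g_i=1$, and let $j+1,\dots,k$ be the maximal run around $i$ on which $g>1/2$. Then $q(g)\ge(t_k-t_j)/4$, and the Cauchy–Schwarz inequality gives $4V(g)\ge\eta^2/(i-j)+\eta^2/(k-i+1)$.

For (iv), any other pair $(u',h')$ satisfies $u'\le u$, or $h'\ge h$, or $N(u',h')\le N(u,h)$. □

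*Proof of Lemma 3.1* Let $i_1=1$ and $B_k=\{j\ge i_k:d_{i_kj}\le1\}$, and let $i_{k+1}$ be the first index after $B_k$. Then $d_{i_ki_{k+1}}>1$, so $d_{ij}\ge|k-l|-1$ for $i\in B_k$ and $j\in B_l$. With $s_k=\sum_{j\in B_k}a_j\Delta_j/R_j$, we get

$$\|a\|^2\le\sum_{k,l}e^{1-|k-l|}s_ks_l\le6\sum_ks_k^2 .$$

Keep a residue class of $k$ modulo 6 that carries at least one sixth of the last sum, and discard the blocks with $s_k=0$. Let $j_k$ maximize $a$ on $B_k$, and set

$$g^k_j=1\wedge(2-d_{i_kj})_+,\qquad \tilde g^k_j=1\wedge(3-d_{i_kj})_+ .$$

On $B_k$ we have $g^k=1$, and the resolutions are comparable. This gives (i) and (iv). Lemma A.1(iv) gives (iii) and the bound on the lengths. The supports of $\tilde g^k$ and $\tilde g^{k+6}$ are separated by the cell $i_{k+3}$. □

The next lemma is the basis of the lower bounds.

**Lemma A.2** *Let $v_i\ge0$, and let $\mu_i$ be symmetric signed measures with finite support in $\mathbb R\setminus\{0\}$. Start from an $\mathbf N(0,\Sigma)$ vector and add independent variables to its coordinates in two ways.*

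- *For $p_0$, add to coordinate $i$ a compound Poisson variable with Lévy measure $v_ix^{-2}\mu_i^+(dx)$.*
- *For $p_1$, add an $\mathbf N(0,v_i)$ variable and a compound Poisson variable with Lévy measure $v_ix^{-2}\mu_i^-(dx)$.*

*The resulting densities satisfy*

$$\Big(\int|p_1-p_0|\Big)^2\le\sum_{i,j}G_{ij}^2v_iv_jM_iM_j,$$

*where*

$$M_i^2=\sum_{k\ge2}\frac{e_{ik}^2}{k!\,R_i^{k-2}},\qquad e_{ik}=1_{\{k=2\}}-\int x^{k-2}\mu_i(dx).$$

*Proof* Let $\varphi$ be the $\mathbf N(0,\Sigma)$ density, and let $\Psi_0,\Psi_1$ be the characteristic exponents of the added vectors. For $0\le\theta\le1$, $(1-\theta)\Psi_0+\theta\Psi_1$ is the exponent of a probability law $\Pi_\theta$. With $\mathbf e_i$ the $i$th unit vector, define $\Lambda$ by

$$\Lambda\varphi=\sum_iv_i\Big[\tfrac12\partial_i^2\varphi-\int\big(\varphi(\cdot-x\mathbf e_i)-\varphi\big)x^{-2}\mu_i(dx)\Big].$$

The Fourier transform of $\Lambda\varphi$ is $(\Psi_1-\Psi_0)\hat\varphi$. Therefore $p_1-p_0=\int_0^1(\Lambda\varphi)*\Pi_\theta\,d\theta$. Convolution with a probability law is a contraction of $L^1$, so

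$$\Big(\int|p_1-p_0|\Big)^2\le\Big(\int|\Lambda|\varphi\Big)^2\le\int\Lambda^2\varphi .$$

Under $\varphi$, the variables $\xi_i=\sqrt{R_i}\,(Gy)_i$ are standard normal with correlations $\gamma_{ij}$, and

$$\frac{\varphi(y-x\mathbf e_i)}{\varphi(y)}=\exp\Big(\frac{x\xi_i}{\sqrt{R_i}}-\frac{x^2}{2R_i}\Big)=\sum_{k\ge0}\frac{x^k\,\mathrm{He}_k(\xi_i)}{k!\,R_i^{k/2}},$$

where $\mathrm{He}_k$ are the Hermite polynomials. The term $k=1$ drops out by the symmetry of $\mu_i$. Hence

$$\Lambda=\sum_iv_i\sum_{k\ge2}\frac{e_{ik}\,\mathrm{He}_k(\xi_i)}{k!\,R_i^{k/2}} .$$

Now use $\mathrm E[\mathrm{He}_k(\xi_i)\mathrm{He}_l(\xi_j)]=1_{\{k=l\}}k!\,\gamma_{ij}^k$, the bound $|\gamma_{ij}|^k\le G_{ij}^2R_iR_j$ for $k\ge2$, and the Cauchy–Schwarz inequality in $k$. □

*Proof of the lower bound in Theorem 2.5* Let $u^{r-2}=\rho/2$, and let $h$ be the largest number in $(0,1]$ with $\omega(h)\le\rho/2$. By (2.3), $1+N(u,h)\le\rho^{-2}$. For a small $\kappa\in(0,1]$, set

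$$f(s)=\kappa\big(\rho/2-\omega(|s-\bar t|)\big)_+,\qquad v_i=\int_{t_{i-1}}^{t_i}f(s)\,ds\le\kappa\rho\Delta_i.\tag{A.1}$$

On $[0,1]$, the function $f$ vanishes outside $[\bar t-h,\bar t+h]$. It has modulus $\omega$, because $\omega$ is subadditive.

If $R_i\notin[u^{-2},1]$, take $\mu_i=0$, so that $M_i^2=1/2$. Otherwise put $K=\lceil u^2R_i\rceil$ and $\ell^2=2e^{-2}KR_i$. The zeros of the Chebyshev polynomial $\mathrm T_{2K}$ are $\pm y_m$, where

$$y_m=\sin\frac{(2m-1)\pi}{4K}\ge\frac{2m-1}{2K},\qquad 1\le m\le K .$$

Let $\mu_i$ put on the nodes $\pm\ell y_m$ the Lagrange weights for interpolation at 0. Then $\int P\,d\mu_i=P(0)$ for polynomials of degree less than $2K$, so $e_{ik}=0$ for $2\le k\le2K+1$.

Since $|\mathrm T_{2K}'(y_m)|\ge2K$, the weights have absolute value $1/(y_m|\mathrm T'_{2K}(y_m)|)\le1/(2m-1)$. Using $r<2$, $K/\ell\lesssim u$ and $K\le2u^2$, we obtain

$$\int(|x|^{r-2}\vee1)\,|\mu_i|(dx)\lesssim(K/\ell)^{2-r}\sum_{m\ge1}m^{r-3}+1+\log K\lesssim u^{2-r}.\tag{A.2}$$

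Also $|e_{ik}|\le2K\ell^{k-2}$ for $k\ge2K+2$. With $j=k-2$ and $j!\ge(j/e)^j$,

$$M_i^2\le\sum_{j\ge2K}\frac{(2e^{-2}K)^j}{j!}\le\sum_{j\ge2K}e^{-j}\le2e^{-2u^2R_i}.$$

Thus $M_i\lesssim e^{-u^2R_i}$ whenever $R_i\le1$, and $M_i\lesssim1$ always.

Consider two models with zero drift and no jumps outside the cells. In the first, $c=1$ and $F_s=f(s)x^{-2}\mu_i^+$ on cell $i$. In the second, $c=1+f$ and $F_s=f(s)x^{-2}\mu_i^-$ on cell $i$. By (A.2) and $\rho u^{2-r}=2$, both belong to $\mathcal S_0$ if $\kappa$ is small.

Their vectors of observed returns have the densities of Lemma A.2. At most two cells outside $I(h)$ have $v_i\ne0$. By Proposition 2.4(i), each single cell, and also the set of all cells with $R_i>1$, has an indicator of norm at most 1. Hence

$$\int|p_1-p_0|\lesssim\kappa\rho\big(\sqrt{N(u,h)}+1\big)\lesssim\kappa .$$

To account for $Y_0$, let $X_0$ be an independent centered normal variable. As its variance grows, the joint law of $Y_0$ and the returns approaches, in total variation, the product of the law of $X_0$ and the law of the returns. For small $\kappa$, the two laws of the full sample are then within total variation distance $1/2$. The values of $c_{\bar t}$ differ by $\kappa\rho/2$, so Le Cam's two-point inequality gives $\mathcal R(\mathcal S_0)\ge\kappa\rho/8$. □

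The next lemma bounds the bias of one rescaled block. The bound must be proportional to $q$, which can be arbitrarily small.

**Lemma A.3** *Let $X$ have the form* (2.1) *on $[0,\ell]$, where $\ell\le1$. Suppose that $c\le A$, $\int z^2F(dz)\le A$, $|b|\le A\delta$ and $\int|z|^rF(dz)\le A\delta$ for some $\delta\le1$. Let $g,\tilde g$ be step functions with values in $[0,1]$, with $\tilde g=1$ wherever $g\ne0$. Put*

$$x_t=\int_0^tg\,dX,\qquad y_t=\int_0^t\tilde g\,dX,\qquad q=\int_0^\ell g_t^2\,dt,$$

*and let $m(\theta)$ be the mean of $\mathcal H(x_\ell,y_\ell)$ for $X=\sqrt\theta\,W$. Write $\mathrm E_0=\mathrm E[\,\cdot\mid\mathcal F_0]$. For every $\mathcal F_0$-measurable $\theta\in[0,A]$,*

$$|\mathrm E_0\mathcal H(x_\ell,y_\ell)-m(\theta)|\lesssim q\delta+\int_0^\ell(g_t^2+q)\big(\mathrm E_0|c_t-\theta|^2\big)^{1/2}dt .$$

*Proof* Let $\Phi(y)=1/(1+y^2)$ and $\bar x=|x|+\sqrt q$. Consider a function $U$ with

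$$|\partial_x^i\partial_y^jU(x,y)|\lesssim\bar x^{\,2-i}\,\Phi(y),\qquad i+j\le2.\tag{A.3}$$

Suppressing time, put $D=g\partial_x+\tilde g\partial_y$ and

$$\mathcal JU=b\,DU+\int\big[U(x+gz,y+\tilde gz)-U-z\,DU\big]F(dz).$$

By (A.3), $|U|+|DU|+|D^2U|\lesssim(g^2+\bar x^2)\Phi(y)$. For $|z|\le1$, Taylor's formula bounds the integrand by $C|z|^r(g^2+\bar x^2)$. For $|z|>1$, its last two terms obey the same bound, because $r\ge1$. For its first term, recall that $\tilde g=1$ if $g\ne0$, so that

$$|U(x+gz,y+\tilde gz)|\lesssim\bar x^2+g^2z^2\Phi(y+z)\lesssim\bar x^2+g^2(1+y^2).$$

Consequently,

$$|\mathcal JU|\lesssim\delta\big(g^2(1+y^2)+x^2+q\big).\tag{A.4}$$

Write $x=x^c+x^d$, where $x^c=\int g\sigma\,dW$. The Itô isometry and the Burkholder–Davis–Gundy inequality give

$$\mathrm E_0(x^c_t)^4\lesssim q^2,\qquad \mathrm E_0(x^d_t)^2\lesssim q,\qquad \mathrm E_0y_t^2\lesssim1 .$$

So (A.4) yields $\int_0^\ell\mathrm E_0|\mathcal JU|\,dt\lesssim q\delta$, both along $(x_t,y_t)$ and along $(x_t^d,y_t)$.

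First take $U=x^2\Phi(y)$ along $(x_t^d,y_t)$. Its drift is $\mathcal JU+\frac12c\tilde g^2x^2\Phi''$, and $|\Phi''|\le2\Phi$. Itô's formula, localization and Gronwall's lemma give

$$\mathrm E_0\big[(x^d_t)^2\Phi(y_t)\big]\lesssim q\delta.\tag{A.5}$$

Next, integrating only over an auxiliary Brownian motion $B$, put

$$U_t(x,y)=\mathrm E\,\mathcal H\Big(x+\sqrt\theta\int_t^\ell g\,dB,\ y+\sqrt\theta\int_t^\ell\tilde g\,dB\Big).$$

The function $\mathcal H$ satisfies (A.3) with $|x|$ in place of $\bar x$. Since $\Phi(y+z)\le2(1+z^2)\Phi(y)$, each $U_t$ satisfies (A.3). Moreover, $\partial_tU_t+\frac12\theta D^2U_t=0$, $U_0(0,0)=m(\theta)$ and $U_\ell=\mathcal H$. By Itô's formula,

$$\mathrm E_0\mathcal H(x_\ell,y_\ell)-m(\theta)=\mathrm E_0\int_0^\ell\Big[\tfrac12(c_t-\theta)D^2U_t+\mathcal JU_t\Big](x_t,y_t)\,dt .$$

The second term contributes $O(q\delta)$. In the first,

$$|D^2U_t|\lesssim g_t^2+q+(x_t^c)^2+(x_t^d)^2\Phi(y_t).$$

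For the last summand use $|c_t-\theta|\le A$ and (A.5). For the others use the Cauchy–Schwarz inequality. □

*Proof of Theorem 3.2* The first inequality follows from $\mathcal S_0\subset\mathcal S$ and the lower bound just proved. The second is immediate.

*Step 1: the risk of $\hat c^{\,\sharp}$.* Put $\varepsilon=2\rho^\sharp$. Then $u^{r-2}\le\varepsilon$, $\omega(h)\le\varepsilon$ and $N^\sharp(u,h)\ge\varepsilon^{-2}-1$. By Proposition 2.4(i),

$$\|1_{I(h)}1_{\{R>h\}}\|^2\le2.\tag{A.6}$$

Lemma 3.1(iv) therefore gives $\sum_kq_k^2\gtrsim\varepsilon^{-2}$.

All blocks lie within distance $Ch$ of $\bar t$. Let $\tau$ be the starting time of the first block. By the concavity of $\omega$, $\|c_s-c_\tau\|_{L^2}\lesssim\varepsilon$ for $s=\bar t$ and for $s$ in any block.

Put $\tilde q_k=\lambda_k^2q(\tilde g^k)$ and $p_k=\lambda_k^2\int g^k\tilde g^k$. Then $q_k\le\tilde q_k\le C\lambda^2$ and $p_k^2\le q_k\tilde q_k$. By symmetry in $v$,

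$$m_k(\theta)=\int_{-1}^1(1-|v|)\,e^{-\theta v^2\tilde q_k/2}\big[1-e^{-\theta q_k/2}\cosh(\theta vp_k)\big]dv .$$

Differentiating gives $m_k'(\theta)=\frac12q_k(1+O(\tilde q_k))$ on $[0,A]$. Fix $\lambda$ so small that $m_k'\ge q_k/4$ and each block has length at most $\lambda_k^{-2}$. By (3.3),

$$|\hat c^{\,\sharp}-c_\tau|\sum_kq_k^2\le8\,\Big|\sum_kq_k\big(T_k-m_k(c_\tau)\big)\Big|.\tag{A.7}$$

Let $\mathcal G_k$ be generated by the filtration up to the start of block $k$ and the noise variables of the earlier blocks. By Lemma 3.1(ii) and (iii), the variables $T_k-\mathrm E[T_k\mid\mathcal G_k]$ are uniformly bounded martingale differences.

On block $k$, multiply time by $\lambda_k^2$ and space by $\lambda_k$. The rescaled process satisfies the hypotheses of Lemma A.3 with $\delta=\lambda_k^{r-2}\lesssim\varepsilon$. In particular, its drift is at most $A/\lambda_k\le A\delta$. By (3.2) and that lemma,

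$$\big\|\mathrm E[T_k\mid\mathcal G_k]-m_k(c_\tau)\big\|_{L^2}\lesssim q_k\varepsilon .$$

Now (A.7) gives $\|\hat c^{\,\sharp}-c_{\bar t}\|_{L^2}\lesssim\varepsilon+(\sum_kq_k^2)^{-1/2}\lesssim\varepsilon$.

*Step 2: comparison of the rates.* Now put $\varepsilon=2\rho$, which we may assume small, and choose $(u,h)$ with all three terms of (2.3) at most $\varepsilon$. Since $N$ decreases in $u$, we may take $u=\varepsilon^{-1/(2-r)}$. Put $L=\log u\ge1$. By Proposition 2.4(i),

$$\big\|e^{-u^2R}1_{\{u^2R>L\}}\big\|^2\le u^2e^{-2L}=1.\tag{A.8}$$

Hence $N^\sharp(u/\sqrt L,h)\gtrsim\varepsilon^{-2}$, and $\rho^\sharp\lesssim\varepsilon L^{1-r/2}$.

If $r=1$, then $u=1/\varepsilon$, and the indicator of the cells with $R_i>4/u^2$ has norm at most $u/2$. Thus $N^\sharp(u/2,h)\gtrsim\varepsilon^{-2}$ and $\rho^\sharp\lesssim\rho$.

*Step 3: the lower bound without noise.* Define $u,h,f,v_i$ as in (A.1), with $\rho^\sharp$ in place of $\rho$. Then $1+N^\sharp(u,h)\le(\rho^\sharp)^{-2}$. We compare the continuous martingale having $c=1+f$ with a martingale having $c=1$ and the following jumps. Both start at 0.

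Consider a cell with $u^2\Delta>1$, dropping the index $i$. Measure time $s$ and position $x$ from its start. Put $w=w(s)=s+2v(s/\Delta-1/2)_+$, and let $\varphi_w$ be the $\mathbf N(0,w)$ density. Let $\pi_w$ be the probability density proportional to $(y^2/w-1)_+\varphi_w(y)$. For $s>\Delta/2$, let the process jump from $x$ to $y$ with intensity

$$\frac{v}{\Delta w}\Big(1-\frac{x^2}{w}\Big)_+\Big(1+\frac xy\Big)\pi_w(y)\,dy .$$

This kernel is nonnegative, has bounded total rate, and gives the jump $y-x$ mean zero. Its integral of $|y-x|^r\vee|y-x|^2$ is at most

$$C(v/\Delta)\Delta^{r/2-1}\lesssim\kappa\rho^\sharp u^{2-r}\lesssim\kappa .$$

So the model is in $\mathcal S$ for small $\kappa$.

Under the density $\varphi_w$, inflow minus outflow at $y$ equals

$$\frac v{\Delta w}\Big(\frac{y^2}w-1\Big)\varphi_w(y)=\frac v\Delta\,\varphi_w''(y).$$

Since $\partial_s\varphi_w=(\frac12+v/\Delta)\varphi_w''$ for $s>\Delta/2$, the densities $\varphi_{w(s)}$ solve the forward equation. Its solution is unique, by Duhamel's formula and Gronwall's lemma in $L^1$, because the jump rate is bounded. The return over the cell is therefore exactly $\mathbf N(0,\Delta+v)$, independently of the past.

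The two laws of the returns thus differ in at most $N^\sharp(u,h)+2$ independent Gaussian coordinates. By Lemma A.2 with $\mu_i=0$, applied to these coordinates, their total variation distance is $O(\kappa)$. The two-point inequality gives $\mathcal R(\mathcal S)\gtrsim\rho^\sharp$. □

*Proof of the upper bound in Theorem 2.5* We improve $\hat c^{\,\sharp}$ by a one-step correction. Take $\varepsilon=2\rho$ and $u,h,L$ as in Step 2 above. Apply Lemma 3.1 to

$$a_i=e^{-u^2R_i}\,1\{i\in I(h),\ R_i\le h,\ u^2R_i\le L\}.$$

By (A.6) and (A.8), $\|a\|\gtrsim1/\varepsilon$. For a constant $\beta$ fixed below, now put

$$\lambda_k=\beta u\vee\bar R_k^{-1/2},\qquad z_k=\lambda_k^2\bar R_k\le1+\beta^2u^2\bar R_k\le1+\beta^2L,$$

$$g^{k,-}=\lambda_k\tilde g^k,\qquad g^{k,+}=\lambda_k(\tilde g^k+g^k),\qquad \alpha_k=\tfrac12\big(q(g^{k,+})-q(g^{k,-})\big).$$

Note that $\lambda_k\ge1$, because $\bar R_k\le h\le1$. Also $\alpha_k\ge\lambda_k^2\int g^k\ge q(g^k)/\bar R_k$, and $\alpha_k\lesssim z_k$. For $\theta\in[0,A]$, define

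$$S_k(\theta)=e^{\theta q(g^{k,+})/2}\mathcal E(g^{k,+})-e^{\theta q(g^{k,-})/2}\mathcal E(g^{k,-}).$$

In $\mathcal S_0$, the $S_k(\theta)$ are independent given $\mathcal F_0$. The conditional Lévy–Khintchine formula (Jacod and Shiryaev [11, Sect. II.6]) states that

$$\mathrm E_0\,e^{\mathrm i\int g\,dX}=\exp\int\big(\psi_s(g_s)-\tfrac12c_sg_s^2\big)ds,\qquad \psi_s(y)=\mathrm iyb_s+\int(e^{\mathrm iyx}-1-\mathrm iyx)F_s(dx).$$

Hence $\mathrm E_0S_k(\theta)=\operatorname{Re}[e^{P}(e^{Q}-1)]$, where, omitting $k$,

$$P=\int\big[\tfrac12(\theta-c_s)(g^-_s)^2+\psi_s(g^-_s)\big]ds,$$

$$Q=\int\big[\tfrac12(\theta-c_s)\big((g_s^+)^2-(g^-_s)^2\big)+\psi_s(g^+_s)-\psi_s(g^-_s)\big]ds .$$

We have $|\psi_s'(y)|\le A+2A|y|^{r-1}$. So the terms involving $\psi$ are at most $C\lambda_k^{r-2}z_k$ in $P$ and at most $C\lambda_k^{r-2}\alpha_k$ in $Q$. In particular, there is a constant $C_1$, not depending on $\beta$, such that

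$$|P|+|Q|\le C_1z_k,\qquad |S_k(\theta)|\le2e^{C_1z_k}.$$

Fix $\beta^2=(2-r)/(2C_1+2)$. Then

$$\lambda_k^{r-2}\lesssim\varepsilon,\qquad z_ke^{C_1z_k}\lesssim\varepsilon^{-1/2},\qquad e^{-C_1z_k}\gtrsim a_{j_k}.$$

Put $\varepsilon_1=\varepsilon^{3/4}$, and let $\theta\in[0,A]$ be $\mathcal F_0$-measurable with $|\theta-c_{\bar t}|\le2\varepsilon_1$. On all blocks, $\|c_s-c_{\bar t}\|_{L^2}\lesssim\varepsilon$. It follows that

$$\|Q-\alpha_k(\theta-c_{\bar t})\|_{L^2}\lesssim\alpha_k\varepsilon,\qquad \|Q\|_{L^2}\lesssim\alpha_k\varepsilon_1,\qquad \|P\|_{L^2}\lesssim z_k\varepsilon_1 .$$

Since $|e^P(e^Q-1)-Q|\le|Q|(|P|+|Q|)e^{|P|+|Q|}$, we obtain

$$\mathrm E\big|\mathrm E_0S_k(\theta)-\alpha_k(\theta-c_{\bar t})\big|\lesssim\alpha_k\varepsilon+\alpha_k\varepsilon_1^2z_ke^{C_1z_k}\lesssim\alpha_k\varepsilon .$$

Set $w_k=\alpha_ke^{-2C_1z_k}$, $\mathcal W=\sum_kw_k\alpha_k$ and $S(\theta)=\mathcal W^{-1}\sum_kw_kS_k(\theta)$. The conditional variance of $S(\theta)$ is at most $4/\mathcal W$. By Lemma 3.1(iv), $\mathcal W\gtrsim\|a\|^2\gtrsim\varepsilon^{-2}$. Therefore

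$$\mathrm E\,|S(\theta)-(\theta-c_{\bar t})|\lesssim\varepsilon.\tag{A.9}$$

Round $\hat c^{\,\sharp}$ down to a multiple $\hat\theta$ of $\varepsilon_1$. Define $\hat c$ by subtracting from $\hat\theta$ the projection of $S(\hat\theta)$ on $[-2\varepsilon_1,2\varepsilon_1]$.

Suppose that $|\hat c^{\,\sharp}-c_{\bar t}|\le\varepsilon_1$. Then $\hat\theta$ is one of the at most five multiples of $\varepsilon_1$ in $[0,A]$ that lie within $2\varepsilon_1$ of $c_{\bar t}$. These are $\mathcal F_0$-measurable, and the projection can only reduce the error. By (A.9), this event contributes $O(\varepsilon)$ to the risk.

On the complementary event, $|\hat c-c_{\bar t}|\le4|\hat c^{\,\sharp}-c_{\bar t}|^2/\varepsilon_1$. By Steps 1 and 2, this contributes $O(\varepsilon^{5/4}L)=O(\varepsilon)$. □

*Proof of Remark 3.3* The two upper bounds follow from Theorem 3.2, using the short cells for the first and the cells near 0 for the second. Apply the construction of Step 3 to all cells in $[0,1/2]$, with $f(s)=\kappa n^{r/2-1}(1/2-s)_+$. The model with $c=1$ and jumps lies in the first class. The continuous model with $c=1+f$ lies in the second. Their observations have the same law, and their values of $c_0$ differ by $\kappa n^{r/2-1}/2$. □

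*Proof of Proposition 3.4* In law, the noise is the sum of independent noise at levels $\eta_i/\sqrt A$ and a further independent Gaussian vector. Removing the latter can only lower the minimax risk. The matrices for the reduced levels satisfy $G\le G'\le AG$, so $R'_i\ge R_i/A$. For $a\ge0$, the quantity $\|a\|^2=\operatorname{tr}[(G\operatorname{diag}(a\Delta))^2]$ is monotone in $G$. Hence $N'(\sqrt A\,u,h)\le A^2N(u,h)$. This gives $\rho'\gtrsim\rho$ and the lower bound.

In the upper bounds, the conditional means given $\mathcal F_1$ are unchanged. It remains to bound the conditional variances of $\sum q_kT_k$ and $\sum w_kS_k(\theta)$. By the Gaussian Poincaré inequality, each is at most $A$ times the expected squared gradient with respect to $\zeta$. Different blocks involve different coordinates, and $|\nabla Z(g)|^2=V(g)$. Thus $|\nabla T_k|\lesssim1$ and, after enlarging $C_1$, $|\nabla S_k(\theta)|\lesssim e^{C_1z_k}$. The variances are $O(\sum q_k^2)$ and $O(\mathcal W)$, as before. □

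*Proof of Theorem 3.5* We modify Step 1 of the proof of Theorem 3.2, keeping the sets $B_k$ from the proof of Lemma 3.1. Here $R_{i_k}\le eu^{-2}$ is small.

A cell with $d_{i_kj}<3$ has $R_j\le e^3R_{i_k}\le1/2$. By Lemma A.1(ii), it is neither the first nor the last cell, and $d_{j,j\pm1}\le2e^3R_{i_k}$. Put $m=\lfloor(4e^3R_{i_k})^{-1}\rfloor\asymp1/\bar R_k$. By induction, the $2m$ cells on either side of $B_k$ exist and satisfy $d_{i_kj}\le2$. At a cell $l$ places away from $B_k$, redefine

$$g^k=(1-l/m)_+,\qquad \tilde g^k=1\wedge(2-l/m)_+ .$$

All conclusions of Lemma 3.1 still hold.

Each of these vectors has $m$ steps up and $m$ steps down, of size $1/m$, and the two use different observations. Let $\phi(y)=|\mathrm Ee^{\mathrm iy\zeta_0}|^2$. The noise multiplies the conditional means of the two cosines in (3.1) by

$$\phi(v\lambda_k/m)^m\qquad\text{and}\qquad\phi(v\lambda_k/m)^m\,\phi(\lambda_k/m)^m .$$

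Since $\lambda_k^2/m\le C\lambda^2$, both factors are at least $1/2$ for small $\lambda$. If $T_k$ is defined by dividing the cosines by these factors, Step 1 applies unchanged.

In the spirit of Chang et al. [5], estimate $\phi$ by $\hat\phi(y)=n^{-1}\sum_i\cos(y(Y_i-Y_{i-1}))$. The variables $\cos(y(\zeta_i-\zeta_{i-1}))$ are 1-dependent, with mean $\phi(y)$ and variance $O(y^4)$. Moreover,

$$|\cos(y(a+b))-\cos(ya)|\le y^2|b|(|a|+|b|),\qquad \mathrm E(X_{t_i}-X_{t_{i-1}})^2\lesssim\Delta_i,\qquad \sum_i\sqrt{\Delta_i}\le\sqrt n .$$

Together these give $\mathrm E|\hat\phi(y)-\phi(y)|\lesssim y^2n^{-1/2}$.

Define $\hat T_k$ by substituting $\hat\phi$ in the two factors and truncating them from below at $1/2$. As $|\hat\phi^m-\phi^m|\le m|\hat\phi-\phi|$, we have $\mathrm E|\hat T_k-T_k|\lesssim n^{-1/2}$. There are at most $n$ blocks, so the mean of the right-hand side of (A.7) increases by at most $Cn^{-1/2}\sum q_k\le C(\sum q_k^2)^{1/2}$. This is the order of the martingale term. □

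*Proof of Theorem 4.1* We may assume that $n$ is large. Put $h=\varepsilon_n^{2/\Gamma}$, $u=\varepsilon_n^{-1/(2-r)}$ and $\delta=n^{-1/2}\wedge u^{-2}$. The definition of $\varepsilon_n$ is equivalent to $n\delta h=\varepsilon_n^{-2}$.

For the lower bound, fix any grid. The vector $g_j=1\wedge(2-d_{ij})_+$ has $V(g)\lesssim R_i$. If it is supported on $m$ cells, then $V(g)\ge1/m$. Hence $\sum_je^{-d_{ij}}\gtrsim1/R_i$, and Lemma A.1(iii) gives

$$\sum_i\frac{\Delta_i}{R_i^2}\lesssim\sum_j\sum_ie^{-d_{ij}}\frac{\Delta_i}{R_i}\le n .$$

By the Cauchy–Schwarz inequality and by $e^{-2x}\le1/x$, respectively,

$$\sum_i\frac{\Delta_i}{R_i}e^{-2u^2R_i}\lesssim\sqrt n\wedge\frac n{u^2}=n\delta .$$

Each cell belongs to $I(h)$ for a set of $\bar t$ of measure at most $2h$. Averaging Proposition 2.4(i) over $\bar t$, we find a time at which $N(u,h)\lesssim n\delta h=\varepsilon_n^{-2}$. At that time $\rho\gtrsim\varepsilon_n$ by Proposition 2.4(iv), and Theorem 2.5 applies.

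For the upper bound, let $B=\lceil1/h\rceil$. At each time $j/B$, $0\le j<B$, start a burst of $\lfloor n/B\rfloor$ observations spaced $\delta^2$ apart. The bursts do not overlap, because $n\delta^2\le1$. The remaining observations are placed anywhere and ignored.

Every window $[\bar t-2h,\bar t+2h]$ contains a full burst. By Proposition 2.4(iii), the cells at least $\lceil1/\delta\rceil$ places from the ends of the burst have $R_i\lesssim\delta\le u^{-2}$. They support $\asymp n\delta h$ disjoint tents of half-width $\lceil1/\delta\rceil$, each with $q\asymp V\asymp\delta$. By Proposition 2.4(ii), $N^\sharp(u/C,2h)\gtrsim\varepsilon_n^{-2}$. Hence $\rho^\sharp\lesssim\varepsilon_n$ at every $\bar t$, and Theorems 3.2 and 3.5 complete the proof. □

## References

1. Bibinger, M., Hautsch, N., Malec, P., Reiß, M.: Estimating the quadratic covariation matrix from noisy observations: local method of moments and efficiency. Ann. Stat. **42**, 1312–1346 (2014)
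2. Boniece, B.C., Figueroa-López, J.E., Zhou, T.: Debiased kernel estimation of spot volatility in the presence of infinite variation jumps. arXiv:2510.14285 (2025)
3. Bull, A.D.: Estimating time-changes in noisy Lévy models. Ann. Stat. **42**, 2026–2057 (2014)
4. Cai, T.T., Low, M.G.: Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Stat. **39**, 1012–1041 (2011)
5. Chang, J., Delaigle, A., Hall, P., Tang, C.Y.: A frequency domain analysis of the error distribution from noisy high-frequency data. arXiv:1801.06669 (2018)
6. Figueroa-López, J.E., Wu, B.: Kernel estimation of spot volatility with microstructure noise using pre-averaging. arXiv:2004.01865 (2020)
7. Gloter, A., Jacod, J.: Diffusions with measurement errors. I. Local asymptotic normality. ESAIM Probab. Stat. **5**, 225–242 (2001)
8. Hoffmann, M., Munk, A., Schmidt-Hieber, J.: Adaptive wavelet estimation of the diffusion coefficient under additive error measurements. Ann. Inst. Henri Poincaré Probab. Stat. **48**, 1186–1216 (2012)
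9. Jacod, J., Li, Y., Mykland, P., Podolskij, M., Vetter, M.: Microstructure noise in the continuous case: the pre-averaging approach. Stoch. Process. Appl. **119**, 2249–2276 (2009)
10. Jacod, J., Reiß, M.: A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. Ann. Stat. **42**, 1131–1144 (2014)
11. Jacod, J., Shiryaev, A.N.: Limit Theorems for Stochastic Processes, 2nd edn. Springer, Berlin (2003)
12. Jacod, J., Todorov, V.: Efficient estimation of integrated volatility in presence of infinite variation jumps. Ann. Stat. **42**, 1029–1069 (2014)
13. Jacod, J., Todorov, V.: Limit theorems for integrated local empirical characteristic exponents from noisy high-frequency data with application to volatility and jump activity estimation. Ann. Appl. Probab. **28**, 511–576 (2018)
14. Lepski, O., Nemirovski, A., Spokoiny, V.: On estimation of the $L_r$ norm of a regression function. Probab. Theory Relat. Fields **113**, 221–253 (1999)
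15. Liu, Q., Liu, Z.: Estimating spot volatility under infinite variation jumps with dependent market microstructure noise. arXiv:2205.15738 (2022)
16. Liu, Y.: Volatility of volatility and leverage under infinite-variation jumps: a square-root law. arXiv:2612.00542 (2026)
17. Mancini, C.: Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. Scand. J. Stat. **36**, 270–296 (2009)
18. Mancini, C., Mattiussi, V., Renò, R.: Spot volatility estimation using delta sequences. Finance Stoch. **19**, 261–293 (2015)
19. Munk, A., Schmidt-Hieber, J.: Lower bounds for volatility estimation in microstructure noise models. arXiv:1002.3045 (2010)
20. Mykland, P., Zhang, L.: ANOVA for diffusions and Itô processes. Ann. Stat. **34**, 1931–1963 (2006)
21. Reiß, M.: Asymptotic equivalence for inference on the volatility from noisy observations. Ann. Stat. **39**, 772–802 (2011)
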